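\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\operatorname{err}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Subtree Deletion Makes Simple Genetic Programming Quadratically Faster at Discovering Relevant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtree deletion was added to the HVL-Prime mutation operator in order to remove local optima caused by a tree size limit. We ask whether it also makes the search faster, and prove that the gain can be quadratic. Consider RLS-GP with a functionally complete instruction set and class-balanced training sets of any polynomial size, resampled in each iteration. Let the target be any non-constant function of a constant number of the $n$ variables, and let $r$ be the least number of variables that together carry information about it. With subtree deletion, $\Theta(n^r)$ iterations are necessary and sufficient to obtain a constant advantage over random guessing. With the original leaf-only deletion and no size limit, $n^{2r}/\operatorname{polylog} n$ iterations are needed with probability $1-o(1)$, even for a polynomially small advantage. With a size limit $\ell\ge n$, the threshold is $n^r\min\{\ell,n^r\}$, and at this threshold the success probability is at least inverse polylogarithmic. For the exact evolution of conjunctions and disjunctions of constant length, the two operators need $O(n)$ and at least $n^2/\operatorname{polylog} n$ iterations respectively. Our main tool is an occupation theorem, which bounds the time that the original operator spends in each individual tree of a plateau.
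\end{abstract}

\section{Introduction}

Tree-based Genetic Programming (GP) searches for programs by varying their syntax trees and keeping those that perform well on training examples \citep{Koza92}. The trees often grow without becoming better. This phenomenon, known as bloat, is widely believed to slow down the search.

Runtime analyses of GP mostly concern hill-climbers such as RLS-GP, whose HVL-Prime mutation operator inserts, deletes or substitutes one leaf \citep{DNO11,LO20}. The cost of bloat has been quantified for problems in which the trees are not executed. On \textsc{Majority}, doing without bloat control costs at most a polylogarithmic factor \citep{DKLL17}. It can cause failure on a variant whose fitness function rewards additional leaves \citep{KLLM18}. For executable Boolean programs, it is known that the conjunction of all $n$ variables can be evolved efficiently, whereas their parity cannot \citep{MO16,LO19}. More recent work analyses a different representation, Cartesian GP \citep{DKO26a,DKO26b}.

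The work closest to ours is that of \citet{DLO23}. They gave RLS-GP both AND and OR, imposed a limit $\ell$ on the number of leaves, and showed that this limit creates local optima. As a remedy they allowed HVL-Prime to delete whole subtrees. In their experiments on the conjunction of all variables, the two deletion operators have similar runtimes apart from rare stuck runs, and larger limits tend to be faster. Subtree deletion thus looks like a repair that is needed only because of the limit.

In this paper we ask whether subtree deletion is of any use when there is no size limit. We answer this for the task that a GP system faces first when most of its inputs are irrelevant: finding a program that does better than a coin flip. Let the target be any non-constant function of a constant number of the $n$ variables, and let $r$ be the least number of variables that are jointly dependent on its output. For example, $r=1$ for majority and multiplexer functions, and $r=k$ for the parity of $k$ variables. A fresh training set of polynomial size is drawn in each iteration, with both output values equally likely. For balanced targets, such as the three just named, this is the uniform sampling of \citet{DLO23}.

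We prove that with subtree deletion a constant advantage over guessing takes $\Theta(n^r)$ iterations, for every $\ell\ge n$ including $\ell=\infty$ (Theorem~\ref{thm:subtree}). With leaf-only deletion it takes at least
\[
n^r\min\{\ell,n^r\}/\operatorname{polylog} n
\]
iterations (Theorem~\ref{thm:lower}), and after $n^r\min\{\ell,n^r\}$ iterations the success probability is at least $1/\operatorname{polylog} n$ (Theorem~\ref{thm:tight}). Without a size limit, the original operator therefore doubles the exponent. The gap extends to the time needed to evolve the target exactly, for conjunctions and disjunctions (Theorem~\ref{thm:and}) and, if XOR is available, for parities (Corollary~\ref{cor:parity}). It is present even for the target $x_1$. To our knowledge, this is the first proof that bloat slows down the evolution of Boolean programs by a polynomial factor in typical runs.

The reason is as follows. With leaf-only deletion, the tree size behaves like an unbiased random walk and is about $\sqrt t$ after $t$ iterations. Only polylogarithmically many nodes near the root noticeably affect the output, so only about $\sqrt t$ of the first $t$ mutations try anything new. The difficulty in proving this is that selection keeps acting on sampling noise, and does so precisely near the root. We deal with it through an occupation theorem (Theorem~\ref{thm:occupation}) that holds for every symmetric acceptance rule with probabilities of at least $1/2$.

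Several ingredients come from elsewhere. The insertion of HVL-Prime is a step of the algorithm of \citet{Remy85} for generating uniform binary trees, and \citet{Aldous00} studied a related reversible chain that removes and reinserts leaves. \citet{PLD07} investigated the limiting tree distribution of subtree crossover. That a large random AND/OR tree is essentially determined by its top goes back to \citet{LS97} and \citet{CFGG04}; see \citet{Langdon17} for related observations in GP. The proof of the occupation theorem uses the standard Dirichlet form and maximum principle for reversible chains \citep{LP16}.

\section{Preliminaries}

The terminal set is $L=\{x_1,\overline{x}_1,\dots,x_n,\overline{x}_n\}$. Unless stated otherwise, the function set $F$ may be either $\{\mathrm{AND},\mathrm{OR}\}$ or $\{\mathrm{AND},\mathrm{OR},\mathrm{XOR}\}$. Programs are ordered binary trees, and the \emph{size} $|X|$ of a tree $X$ is its number of leaves.

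RLS-GP starts from a uniformly random literal $X_0$, and $X_t$ denotes its tree after $t$ iterations. Each iteration draws $\lambda\in L$, $f\in F$ and one of the following three operations, uniformly and independently.
\begin{itemize}
\item \emph{Insertion} picks a uniform node $v$ and replaces it by an $f$-node whose children are $v$ and $\lambda$, in random order.
\item \emph{Substitution} replaces a uniform leaf by $\lambda$.
\item \emph{Deletion} picks a node $v$ and replaces its parent by its sibling. In \emph{leaf-only deletion}, $v$ is a uniform leaf. In \emph{subtree deletion}, $v$ is a uniform node. If $v$ is the root, we leave the tree unchanged.
\end{itemize}
Then $s$ fresh inputs are sampled independently. The offspring is accepted if its size is at most $\ell\in\{1,2,\dots,\infty\}$ and it makes no more mistakes on these inputs than its parent. Throughout, $1\le s\le n^{O(1)}$.

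The target $h$ is a fixed non-constant function of $x_1,\dots,x_k$. We call these variables, and the literals and leaves that use them, \emph{relevant}. We assume that $n$ is sufficiently large, and constants may depend on $h$ and on the polynomial bounding $s$. Inputs are drawn from the distribution $\D$ that picks a fair bit $y$ and then a uniform $x\in\{0,1\}^n$ with $h(x)=y$. If $h$ is balanced, $\D$ is uniform. The generalisation error of $X$ is
\begin{equation}\label{eq:err}
\err(X)=\Pr_{\D}[X\ne h]=\tfrac12-\tfrac12\bigl(\Pr[X=1\mid h=1]-\Pr[X=1\mid h=0]\bigr).
\end{equation}
For $0<\eps\le1/2$ let $T_\eps=\min\{t:\err(X_t)\le 1/2-\eps\}$. In particular, $T_{1/2}$ is the time needed to evolve $h$ exactly.

Let $r\in\{1,\dots,k\}$ be the least size of a set of variables that is not independent of $h$ under the uniform distribution. Thus $r-1$ is the order of correlation immunity of $h$ \citep{Sieg84}. By \eqref{eq:err}, every function that involves fewer than $r$ relevant variables has error exactly $1/2$. Moreover, there are relevant literals $\lambda_1,\dots,\lambda_r$ and a constant $\eps_0>0$ such that
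\begin{equation}\label{eq:term}
\err(\lambda_1\wedge\dots\wedge\lambda_r)=1/2-2\eps_0 .
\end{equation}

For two trees let $d(X,X')=\Pr_{\D}[X\neq X']$. Consider $s$ independent random variables, each equal to $+1$ and to $-1$ with probability $d(X,X')/2$, and to $0$ otherwise. Let $a(X,X')$ be the probability that their sum is non-negative.

\begin{lemma}\label{lem:accept}
The function $a$ is symmetric, and $a(X,X')\ge\max\{1/2,\,1-s\,d(X,X')\}$. An offspring $X'$ of $X$ with $|X'|\le\ell$ is accepted with a probability $p$ that satisfies $|p-a(X,X')|\le s\,|\err(X)-\err(X')|$. If $\err(X')\le\err(X)$, then $p\ge1/2$.
\end{lemma}
\begin{proof}
The sum defining $a$ is symmetric about zero, and all its terms vanish with probability at least $1-s\,d(X,X')$. Now score a sampled input as $+1$ if only $X'$ is correct on it, as $-1$ if only $X$ is correct, and as $0$ otherwise. The offspring is accepted exactly when the total score is non-negative. The scores $\pm1$ have probabilities $\frac12\bigl(d(X,X')\pm(\err(X)-\err(X'))\bigr)$. Coupling the two sums term by term, monotonically, gives the remaining claims.
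\end{proof}

\section{Leaf-only deletion}

In this section $Q(X,X')$ is the probability that HVL-Prime with leaf-only deletion turns $X$ into $X'$. Let $\T_m$ be the set of trees of size $m$, and put $\mu(X)=1/|\T_{|X|}|$. The measure $\mu$ restricts to the uniform distribution on each $\T_m$. The next lemma is the counting argument of \citet{Remy85}.

\begin{lemma}\label{lem:rev}
For all trees $X,X'$ we have $\mu(X)Q(X,X')=\mu(X')Q(X',X)$.
\end{lemma}
\begin{proof}
For trees of equal size this holds because substitution is symmetric. We have $|\T_m|=\frac1m\binom{2m-2}{m-1}|F|^{m-1}(2n)^m$, and a tree of size $m$ admits $I_m=2(2m-1)\cdot|F|\cdot2n$ equally likely insertions. Hence
\begin{equation}\label{eq:remy}
|\T_m|\,I_m=|\T_{m+1}|\,(m+1).
\end{equation}
For $X\in\T_m$ and $X'\in\T_{m+1}$, the insertions that turn $X$ into $X'$ correspond bijectively to the leaves of $X'$ whose deletion gives $X$. If there are $i$ of them, the two sides of the claim are $i/(3|\T_m|I_m)$ and $i/(3|\T_{m+1}|(m+1))$.
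\end{proof}

We now state our main tool. For a time $t\ge1$ we write $\Gamma=\sqrt t+t/\ell$.

\begin{theorem}[Occupation theorem]\label{thm:occupation}
Let $(Y_j)$ start from a uniform literal and propose offspring according to $Q$. Suppose that it rejects offspring of size greater than $\ell$, and accepts all others with a probability that is at least $1/2$ and is a symmetric function of parent and offspring. Let $\sigma$ be the first time at which it is outside a given set of trees, and put
\[
g(X)=\frac1{\mu(X)}\sum_{j=0}^{t-1}\Pr[Y_j=X,\ \sigma>j].
\]
Then $g(X)\le13\Gamma$ for every tree $X$, and
\[
\En:=\frac12\sum_{|X|,|X'|\le\ell}\mu(X)Q(X,X')\bigl(g(X)-g(X')\bigr)^2\le14\Gamma .
\]
\end{theorem}
\begin{proof}
Let $P$ be the transition matrix of $(Y_j)$ on the trees of size at most $\ell$. By Lemma~\ref{lem:rev} it is reversible with respect to $\mu$. The functions $u_j(X)=\Pr[Y_j=X,\sigma>j]/\mu(X)$ therefore satisfy $u_{j+1}\le Pu_j$. Summing over $j<t$ gives
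\begin{equation}\label{eq:sub}
g-Pg\le u_0-u_t\le\mathbf 1_{\T_1}.
\end{equation}
Let $G_m=\sum_{X\in\T_m}\mu(X)g(X)$, so that $\sum_mG_m\le t$. Since $g$ has finite support and $P\ge Q/2$,
\begin{equation}\label{eq:energy}
\frac{\En}2\le\frac12\sum_{X,X'}\mu(X)P(X,X')\bigl(g(X)-g(X')\bigr)^2=\sum_X\mu(X)g(X)(g-Pg)(X)\le G_1 .
\end{equation}

By Lemma~\ref{lem:rev}, $3\mu(X)Q(X,X')$ is a probability distribution on $\T_m\times\T_{m+1}$ with uniform marginals. Jensen's inequality gives $\sum_{m<\ell}(G_m-G_{m+1})^2\le3\En\le6G_1$. By the Cauchy--Schwarz inequality, every $m\le\min\{\ell,1+G_1/24\}$ satisfies
\[
|G_m-G_1|\le\sqrt{6(m-1)G_1}\le G_1/2 .
\]
Hence $t\ge(G_1/2)\min\{\ell,G_1/24\}$, which implies $G_1\le\max\{2t/\ell,\sqrt{48t}\}\le7\Gamma$. With \eqref{eq:energy} this proves the bound on $\En$.

Finally, let $X$ be a tree of least size among those maximising $g$. If $|X|>1$, then \eqref{eq:sub} gives $g(X)\le Pg(X)$. Every tree reachable from $X$ in one step would then be a maximiser too, including a smaller one. So $X$ is a literal, and $P(X,X')\ge1/(12n)$ for each of the $2n$ literals $X'$. Thus
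\[
1\ge\sum_{X'}P(X,X')\bigl(g(X)-g(X')\bigr)\ge\bigl(g(X)-G_1\bigr)/6,
\]
and $g(X)\le7\Gamma+6\le13\Gamma$.
\end{proof}

In particular, such a process spends in expectation at most $13\Gamma m$ of its first $t$ steps at sizes up to $m$, so it does bloat. Because the bound holds for each individual tree, it also controls what happens near the root. This leads to our lower bound.

\begin{theorem}\label{thm:lower}
Consider RLS-GP with leaf-only deletion and any size limit $\ell$. Let $\eps\ge n^{-c}$ for a constant $c$. For $1\le t\le n^{2r}$,
\[
\Pr[T_\eps\le t]=O\left(\frac{(\sqrt t+t/\ell)\log^{3r+4}n}{n^r}\right).
\]
In particular, $T_\eps>n^r\min\{\ell,n^r\}/\ln^{6r+9}n$ with probability $1-o(1)$.
\end{theorem}

To prove this, we show that the output of almost every tree is almost always determined by a few nodes near the root. We then bound the rate at which $r$ relevant variables meet among these nodes.

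Fix an integer $D=\Theta(\log n)$ such that $\delta:=(5/6)^D\le\eps/(sn^{10r})$. The \emph{top} of a tree consists of its nodes of depth less than $D$, with their labels, where the root has depth $0$. Given an input, call the nodes of depth $D$ \emph{undecided} and the leaves in the top \emph{decided}. An inner node in the top is decided if both its children are, or if it is an AND with a decided child of value $0$, or an OR with a decided child of value $1$. If the root is decided, the top determines the output. A tree is \emph{regular} if it has at most $D^3$ nodes of depth at most $D$, and its root is undecided with probability at most $\delta$ under $\D$.

\begin{lemma}\label{lem:regular}
A uniform tree from $\T_m$ fails to be regular with probability at most $9m^2(4/5)^D$.
\end{lemma}
\begin{proof}
Consider the branching process in which each node has $0$ or $2$ children with equal probability. It has exactly $m$ leaves with probability $\frac1m\binom{2m-2}{m-1}2^{1-2m}\ge1/(4m^2)$, and conditional on this its shape is uniform. Let $W_j$ be its number of nodes of depth $j$, and write $E[(1+1/D)^{W_j}]=1+y_j$. Then $y_0=1/D$ and $y_{j+1}=y_j+y_j^2/2$, so $1/y_{j+1}\ge1/y_j-1/2$. For $j\le D$ it follows that $y_j\le2/D\le1$, and Markov's inequality gives $\Pr[W_j\ge D^2]\le2\cdot2^{-D}$. If $W_1,\dots,W_D<D^2$, then at most $D^3$ nodes have depth at most $D$. The uniform tree therefore violates the first condition with probability at most $8m^2D2^{-D}\le8m^2(4/5)^D$.

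Now fix the shape, the literals and an input. The function labels are independent and uniform. A node with exactly one undecided child is decided for exactly one choice of its label, so it is undecided with probability at most $2/3$. Hence the probability that an inner node of the top is undecided is at most $2/3$ times the sum of these probabilities for its children. At most $m$ nodes have depth $D$, so the root is undecided with probability at most $m(2/3)^D$. Averaging over $\D$ and applying Markov's inequality, the second condition fails with probability at most $m(2/3)^D/\delta=m(4/5)^D$.
\end{proof}

A mutation can change the top only if it picks a node of depth at most $D$. For a regular tree $X$ we thus have
\begin{equation}\label{eq:top}
\Pr[\text{a mutation of $X$ changes its top}]\le D^3/|X| .
\end{equation}

Call a tree \emph{safe} if it is regular and its top has fewer than $r$ relevant leaves. This property depends only on the top. Fixing all nodes of depth $D$ of a safe tree to $0$ gives a function of error exactly $1/2$, and changes the output with probability at most $\delta$. Therefore
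\begin{equation}\label{eq:safe}
|\err(X)-1/2|\le\delta<\eps\qquad\text{for all safe }X .
\end{equation}
The \emph{blind walk} is the process $(Y_j)$ of Theorem~\ref{thm:occupation} whose acceptance probability is $a(X,X')$ if both trees are safe, and $1$ otherwise. Let $\sigma$ be the first time at which it is unsafe.

\begin{lemma}\label{lem:exit}
For $1\le t\le n^{2r}$ we have $\Pr[\sigma\le t]=O(\Gamma n^{-r}\log^{3r+4}n)$.
\end{lemma}
\begin{proof}
The initial literal is unsafe only if $r=1$ and it is relevant, so $\Pr[\sigma=0]=O(n^{-r})$. By Theorem~\ref{thm:occupation} and Lemma~\ref{lem:rev},
\[
\Pr[1\le\sigma\le t]\le\sum_{X\text{ safe}}\ \sum_{X'\text{ unsafe}}g(X)\mu(X)Q(X,X')
\le13\Gamma\sum_{\substack{X'\text{ unsafe}\\|X'|\le t+1}}\mu(X')\sum_{X\text{ safe}}Q(X',X).
\]
By Lemma~\ref{lem:regular}, the irregular trees $X'$ contribute at most $9(t+1)^3\delta=O(n^{-4r})$ to the last double sum. A regular unsafe tree has at least $r$ relevant leaves among the at most $D^3$ nodes of its top. Given the shape, the literals are independent, so these trees have measure at most $(D^3k/n)^r$ in each $\T_m$. They can become safe only through a change of the top. By \eqref{eq:top} they contribute at most
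\[
\sum_{m\le t+1}\Bigl(\frac{D^3k}n\Bigr)^r\frac{D^3}m=O(n^{-r}\log^{3r+4}n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run RLS-GP and the blind walk from the same literal with the same mutations. By Lemma~\ref{lem:accept} and \eqref{eq:safe}, their acceptance probabilities differ by at most $2s\delta$ whenever parent and offspring are safe. We can therefore couple them so that, except with probability $2ts\delta\le n^{-8r}$, the following holds:
\begin{equation}\label{eq:couple}
\begin{gathered}
X_j=Y_j\text{ for all }j\le\min\{t,\sigma-1\},\text{ and}\\
\text{if $1\le\sigma\le t$, then RLS-GP creates the offspring $Y_\sigma$ in iteration $\sigma$.}
\end{gathered}
\end{equation}
By \eqref{eq:safe}, $\Pr[T_\eps\le t]\le\Pr[\sigma\le t]+n^{-8r}$, and Lemma~\ref{lem:exit} completes the proof.
\end{proof}

Next we show that the threshold in Theorem~\ref{thm:lower} is in the right place. The bound on $\En$ implies that, on average, $g$ changes little when a few literals are attached at the root. The walk therefore often visits trees that are one insertion away from a good program.

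\begin{theorem}\label{thm:tight}
For RLS-GP with leaf-only deletion and $n\le\ell\le\infty$,
\[
\Pr\bigl[T_{\eps_0}\le n^r\min\{\ell,n^r\}\bigr]=\Omega(1/\log^{6r+14}n).
\]
\end{theorem}
\begin{proof}
We use the blind walk with $\eps=\eps_0$ and $t=\lfloor n^r\min\{\ell,n^r\}/\ln^{6r+9}n\rfloor$. Then $\Gamma=\Omega(n^r/\log^{6r+9}n)$, $\Gamma\le n^r$ and $\Gamma=o(t)$. By Lemma~\ref{lem:exit}, $\Pr[\sigma\le t]=o(1)$. Fix a constant integer $q$ with $2^{-q}\le\eps_0$, and let $M=\min\{\ell-q-r,\ \Gamma\ln^5n\}$.

We first show that the size is usually at most $M$. Insertions and deletions are proposed equally often. If a mutation of a safe tree preserves the top, then $d(X,X')\le\delta$, so the acceptance probability $a(X,X')$ is at least $1-s\delta$. By \eqref{eq:top}, the expected increase in size in one step from a safe tree $X$ is at most $D^3/|X|+s\delta$. For $j\le t$, Theorem~\ref{thm:occupation} gives
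\[
E\bigl[|Y_{\min\{j,\sigma\}}|\bigr]\le1+13\Gamma\sum_{m\le t}\frac{D^3}m+ts\delta=O(\Gamma\log^4n).
\]
We have $\sum_X\mu(X)g(X)=(1-o(1))t$. By Markov's inequality, sizes above $\Gamma\ln^5n$ contribute $o(t)$ to this sum. Sizes above $\ell-q-r$ contribute at most $13(q+r)\Gamma=o(t)$. Hence
\[
b_0:=\sum_{|Z|\le M}\frac{\mu(Z)}{|Z|}\,g(Z)\ge\frac t{2M}\ge\frac{\Gamma}{8\ln^5n}=\Omega\Bigl(\frac{n^r}{\log^{6r+14}n}\Bigr).
\]
The second inequality uses $M\le\ell$ if $t/\ell\ge\sqrt t$, and $t\ge\Gamma^2/4$ otherwise.

Fix $q$ disjoint sets of $\lfloor(n-k)/q\rfloor$ irrelevant variables, and draw $z_i$ uniformly from the $i$-th set, independently. For a tree $Z=Z_0$ of size at most $M$, define
\[
Z_i=z_i\vee Z_{i-1}\quad(1\le i\le q),\qquad Z_{q+i}=\lambda_i\wedge Z_{q+i-1}\quad(1\le i\le r).
\]
Each step is an insertion at the root, and all these trees have size at most $\ell$. The tree $Z_{q+r}$ differs from $\lambda_1\wedge\dots\wedge\lambda_r$ only if $z_1=\dots=z_q=0$. By \eqref{eq:term} its error is at most $1/2-\eps_0$, so it is unsafe. Put
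\[
b_i=\sum_{|Z|\le M}\frac{\mu(Z)}{|Z|}\,E[g(Z_i)] .
\]
For fixed $i$, the pair $(Z_{i-1},Z_i)$ determines $Z$ and $z_1,\dots,z_{\min\{i,q\}}$. In this weighted sum, a given pair thus has weight $O(\mu(Z)n^{-\min\{i,q\}}/|Z|)$. By \eqref{eq:remy}, adding a leaf divides $\mu$ by $\Theta(n)$, so $\mu(Z_{i-1})Q(Z_{i-1},Z_i)=\Omega(\mu(Z)n^{-i}/|Z|)$. The weight of the pair is therefore
\begin{equation}\label{eq:weight}
O\bigl(n^{\max\{0,i-q\}}\bigr)\cdot\mu(Z_{i-1})Q(Z_{i-1},Z_i).
\end{equation}
The total weight is $\sum_{m\le M}1/m=O(\log n)$. For $1\le i\le q+r-1$, the Cauchy--Schwarz inequality and Theorem~\ref{thm:occupation} give
\[
(b_i-b_{i-1})^2=O(n^{r-1}\log n)\cdot\En=O(n^{2r-1}\log n)=o(b_0^2).
\]
Hence $b_{q+r-1}\ge b_0/2$.

The probability that $1\le\sigma\le t$ and $(Y_{\sigma-1},Y_\sigma)$ equals a given pair $(Z_{q+r-1},Z_{q+r})$ is $g(Z_{q+r-1})\mu(Z_{q+r-1})Q(Z_{q+r-1},Z_{q+r})$. These events are disjoint. By \eqref{eq:weight} with $i=q+r$, their total probability is $\Omega(n^{-r}b_{q+r-1})=\Omega(1/\log^{6r+14}n)$. If one of them occurs and \eqref{eq:couple} holds, RLS-GP creates an offspring of error at most $1/2-\eps_0$ from a safe parent. By Lemma~\ref{lem:accept} it accepts this offspring with probability at least $1/2$.
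\end{proof}

\section{Subtree deletion}

We now consider RLS-GP with subtree deletion, and assume $n\le\ell\le\infty$ throughout the section.

\begin{theorem}\label{thm:subtree}
For every constant $\eta>0$ there are constants $\eps,c,C>0$ such that RLS-GP with subtree deletion satisfies $\Pr[cn^r\le T_\eps\le Cn^r]\ge1-\eta$.
\end{theorem}

To prove this, we show that the algorithm effectively restarts itself every few iterations until it has collected $r$ relevant leaves. Call a tree \emph{quiet} if it has fewer than $r$ relevant leaves, and \emph{blank} if it is a single irrelevant leaf. Quiet trees have error $1/2$. We use an exponential potential in the manner of \citet{Hajek82}.

\begin{lemma}\label{lem:drift}
There are a constant $\rho\in(0,1)$ and an increasing function $V\ge1$, independent of $n$ and with $V(m+1)\le2V(m)$ for $m\ge1$, such that every quiet tree $X$ satisfies
\[
E\bigl[V(|X_{t+1}|)\,\mathbf 1\{X_{t+1}\text{ is not blank}\}\mid X_t=X\bigr]\le\rho V(|X|).
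\]
\end{lemma}
\begin{proof}
Let $m=|X|$. Let $m'=0$ if $X_{t+1}$ is blank, and $m'=|X_{t+1}|$ otherwise. Deletions, and substitutions by irrelevant literals, keep the tree quiet, so they are accepted with probability at least $1/2$. Using deletion if $m\ge2$ and substitution if $m=1$, we get $\Pr[m'\le m-1]\ge1/9$. Also $\Pr[m'=m+1]\le1/3$. For $\psi(m)=1-4^{-m}$ it follows that
\[
E[\psi(m')]-\psi(m)\le\tfrac13\cdot\tfrac34\cdot4^{-m}-\tfrac19\cdot3\cdot4^{-m}=-4^{-m}/12 .
\]

Let $2\le j\le m$, and suppose that $u$ nodes have at least $j$ leaves below them. These nodes have $u+1$ children with fewer than $j$ leaves, which together cover all leaves. So $u\ge m/j-1$, and at least $m/j-2$ nodes other than the root have a subtree of size at least $j$. This also holds for $j=1$. Hence $\Pr[m'\le m-j]\ge\frac1{12j}-\frac1{6m}$.

Fix $J$ with $\sum_{j\le J}\frac1{12j}\ge\frac76$. For $m\ge J$, the variable $\Delta=\max\{m'-m,-J\}$ has $E[\Delta]\le\frac13-1$. With $\theta=1/(2J^2)$ we obtain
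\[
E[e^{\theta(m'-m)}]\le1+\theta E[\Delta]+\theta^2J^2\le1-\theta/6 .
\]
Let $V(m)=e^{\theta m}+B\psi(m)$, where the constant $B$ is so large that $E[V(m')]\le V(m)-1$ for $1\le m<J$. For $m\ge J$ we have $E[V(m')]\le V(m)-\theta e^{\theta m}/6$. As $V(m)\le(1+B)e^{\theta m}$, the claim follows.
\end{proof}

An \emph{excursion} starts at a blank tree and ends with the first subsequent iteration after which the current tree is blank. Up to renaming irrelevant literals, successive excursions are independent and identically distributed.

\begin{lemma}\label{lem:excursion}
The probability that the first $j$ iterations of an excursion all result in quiet, non-blank trees is $O(\rho^j)$. The probability that an excursion reaches its first non-quiet tree in iteration $j$ is $O(j^r\rho^jn^{-r})$.
\end{lemma}
\begin{proof}
The first claim follows by iterating Lemma~\ref{lem:drift}. The second event requires that some $r$ of the first $j$ iterations draw relevant literals. Fix such a set of iterations and condition on this event, which has probability $(k/n)^r$. Each of these iterations at most doubles $V$, and Lemma~\ref{lem:drift} still applies to all other iterations. So the first $j-1$ iterations result in quiet, non-blank trees with conditional probability at most $2^r\rho^{j-1-r}V(1)$. There are at most $j^r$ such sets.
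\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subtree}]
The initial tree is blank with probability $1-k/n$, and we assume that it is. By Lemma~\ref{lem:excursion}, an excursion reaches a non-quiet tree with probability $O(n^{-r})$. At most $t$ excursions are involved in the first $t$ iterations. Hence $\Pr[T_\eps\le t]=O(t/n^r)$ uniformly in $\eps>0$, which gives the lower bound.

For the upper bound, let $K\ge r$ be a constant chosen below. We follow an excursion until it ends or one of two events occurs. It is a \emph{success} once it reaches an error below $1/2$ within its first $K$ iterations. Otherwise, it is a \emph{loss} once it has lasted for at least $K$ iterations without ending and has visited a non-quiet tree. By Lemma~\ref{lem:excursion}, we follow each excursion for $K+O(1)$ iterations in expectation.

An excursion is a success if it substitutes $\lambda_1$ and then inserts $\lambda_2,\dots,\lambda_r$ with AND nodes. None of these steps increases the error, so this has probability at least $(36n)^{-r}$.

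We claim that for every constant $\eta'>0$, a suitable $K$ makes the probability of a loss at most $\eta'n^{-r}$. By Lemma~\ref{lem:excursion}, there is a constant $K_1$ such that the first non-quiet tree appears after iteration $K_1$ with probability at most $\eta'n^{-r}/2$. It appears by iteration $K_1$ with probability $O(n^{-r})$. It therefore suffices to make the conditional probability of a loss in the latter case an arbitrarily small constant.

The first non-quiet tree has exactly $r$ relevant leaves. Except with probability $O(K/n)$, no further relevant literal is drawn up to iteration $K$. As long as the tree has $r$ relevant leaves and error at least $1/2$, substituting an irrelevant literal for one of them does not increase the error. The tree has at most $i$ leaves before iteration $i$, so this iteration makes it quiet with probability at least $1/(7i)$. Since $\sum_i1/i$ diverges, there is a constant $K_2$ such that, with probability as close to $1$ as we wish, the excursion has succeeded or become quiet by iteration $K_2$. By Lemma~\ref{lem:drift}, it then stays quiet and non-blank until iteration $K$ with probability at most $V(K_2+1)\rho^{K-K_2}$. Taking $K$ large proves the claim.

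The first excursion that is a success or a loss is thus a success with probability at least $1-36^r\eta'$. By Wald's identity, this outcome is reached after $O(n^r)$ iterations in expectation. A success produces a tree of size at most $K+1$ with error below $1/2$. Up to renaming irrelevant variables there are only finitely many such trees, so their error is at most $1/2-\eps$ for a constant $\eps>0$. Markov's inequality completes the proof.
\end{proof}

The time to evolve $h$ exactly is at least $T_\eps$, so Theorem~\ref{thm:lower} applies to it as well. We now give two classes of targets which subtree deletion evolves exactly in $O(n^r)$ iterations.

\begin{corollary}\label{cor:parity}
Let $F=\{\mathrm{AND},\mathrm{OR},\mathrm{XOR}\}$, $\ell=\infty$ and $h=x_1\oplus\dots\oplus x_k$. With subtree deletion, RLS-GP evolves $h$ within $O(n^k)$ iterations with probability $\Omega(1)$. With leaf-only deletion, it needs more than $n^{2k}/\ln^{6k+9}n$ iterations with probability $1-o(1)$.
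\end{corollary}
\begin{proof}
Here $r=k$. An excursion substitutes $x_1$ and then inserts $x_2,\dots,x_k$ with XOR nodes with probability at least $(36n)^{-k}$. It reaches a non-quiet tree with probability $O(n^{-k})$. Starting from a blank tree, the first non-quiet tree therefore computes $h$ with probability $\Omega(1)$, and by Lemma~\ref{lem:excursion} it appears after $O(n^k)$ iterations in expectation. Markov's inequality gives the first claim, and Theorem~\ref{thm:lower} gives the second.
\end{proof}

\begin{theorem}\label{thm:and}
Let $F=\{\mathrm{AND},\mathrm{OR}\}$ and $s\ge\ln^2n$, and let $h$ be a conjunction or a disjunction of $k$ literals on distinct variables. For every constant $\eta>0$, RLS-GP with subtree deletion evolves $h$ within $O(n)$ iterations with probability at least $1-\eta$. With leaf-only deletion, it needs more than $n^2/\ln^{15}n$ iterations with probability $1-o(1)$.
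\end{theorem}

For the proof we need to know that a small tree with an advantage sheds its irrelevant leaves. This holds for every target. Write $X[v\leftarrow b]$ for the function obtained from $X$ by fixing the value of node $v$ to $b\in\{0,1\}$. The \emph{core} of $X$ consists of its relevant leaves and their ancestors. Call $X$ \emph{loose} if $\err(X[v\leftarrow b])\le\err(X)$ for some core node $v$ and some $b$. Call it \emph{stable} if it is not loose and has no irrelevant leaf.

\begin{lemma}\label{lem:clean}
Let $F=\{\mathrm{AND},\mathrm{OR}\}$ and $s\ge\ln^2n$. For all constants $K,\eta>0$ there is a constant $K'$ with the following property. Suppose that the current tree has size at most $K$, error below $1/2$, and no repeated irrelevant variable. Then, with probability at least $1-\eta$, a stable tree of no larger error is reached within $K'$ iterations.
\end{lemma}
\begin{proof}
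During any constant number of iterations, with probability $1-O(1/n)$, every literal drawn uses a new irrelevant variable. Up to renaming, only finitely many trees can then occur. As $s\to\infty$, the acceptance probability of an offspring tends to $0$ if its error is larger than that of its parent, and to a limit of at least $1/2$ otherwise. It therefore suffices to prove that the limiting chain almost surely reaches a stable tree. This chain has no size limit, draws only new irrelevant variables, and uses the limiting acceptance probabilities. Its error stays below $1/2$, so the root is always in the core. We make three observations.

(a) \emph{If $X$ is loose, some deletion removes a relevant leaf without increasing the error.} Let $v$ and $b$ witness looseness. Move upwards from $v$ as long as the constant $b$ forces the value of the parent. This stops below the root, because constant functions have error $1/2$. Deleting the node at which it stops yields the function $X[v\leftarrow b]$.

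(b) \emph{If $X$ is neither loose nor stable, some deletion shrinks the core and reduces the error.} Let $u$ be a node outside the core whose parent $v$ is in the core. Let $b$ be the value of $u$ that forces $v$ to $b$. The value of $u$ is independent of $h$ and of the rest of the tree. So $\err(X)$ is a strict convex combination of $\err(X[v\leftarrow b])$ and the error after deleting $u$. The former exceeds $\err(X)$, so the latter is smaller. Deleting $u$ also removes $v$.

(c) \emph{The core can grow only if $X$ is loose, and then by one node.} It grows only through an insertion at a core node $v$. The offspring then has error $\frac12\err(X)+\frac12\err(X[v\leftarrow b])$ for some $b$, so it is rejected unless $X$ is loose.

Consider a loose tree with $N$ nodes, $w$ of them in the core. The core grows with probability at most $w/(3N)$. By (a), a relevant leaf is lost with probability at least $1/(6N)$. Starting from any tree with $w$ core nodes, the probability that the core grows $i$ times before a relevant leaf is lost is thus, by (c), at most
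\[
\prod_{j=0}^{i-1}\Bigl(1-\frac1{2(w+j)+1}\Bigr),
\]
which tends to $0$ as $i\to\infty$. Only finitely many relevant leaves can be lost. Almost surely, the core therefore grows only finitely often, and its size is eventually constant. However, by (a) and (b), iteration $j$ shrinks the core of a tree that is not stable with probability at least $1/(12(K+j))$. These probabilities have an infinite sum, so almost surely a stable tree is reached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:and}]
Here $r=1$, so the lower bound follows from Theorem~\ref{thm:lower}. Exchanging AND with OR and negating all literals maps a run on $h$ to a run on its negation. We may therefore assume that $h$ is a conjunction. Let $x^*$ be its satisfying assignment of $x_1,\dots,x_k$.

Let $X$ be stable with error below $1/2$. By \eqref{eq:err}, $X(x^*)=1$. If $X$ had an OR node, one of its children could be fixed to $0$ without changing $X(x^*)$ and without increasing any other output. Then $X$ would be loose. So $X$ is a conjunction of literals of $h$, and these are distinct because a duplicate could be fixed to $1$. Conversely, every such conjunction is stable, and its error strictly decreases with the number of its literals.

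By the proof of Theorem~\ref{thm:subtree}, a successful excursion occurs within $O(n)$ iterations with probability as close to $1$ as we wish. An excursion both draws a relevant literal and repeats an irrelevant variable within $K$ iterations with probability $O(n^{-2})$, whereas it succeeds with probability $\Omega(1/n)$. So, except with probability $o(1)$, Lemma~\ref{lem:clean} applies to the resulting tree and leads to a stable tree with error below $1/2$.

Divide the rest of the run into rounds, each of which starts at such a tree. A round first waits for an insertion or substitution of a relevant literal, which takes $O(n)$ iterations in expectation. Any other mutation that changes the tree has an error equal to some $\err(X[v\leftarrow b])$, or to the average of such a value with $\err(X)$ or with another such value. It thus increases the error by at least a constant. By Hoeffding's inequality it is accepted with probability $e^{-\Omega(s)}=o(1/n)$, so with probability $1-o(1)$ the tree does not change during the wait.

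Unless $h$ has been found, the awaited mutation inserts a missing literal of $h$ with an AND node, and is accepted, with probability at least $1/(16k)$. In every case, the tree after this iteration has at most $k+1$ leaves, all of them relevant, and with probability $1-o(1)$ its error has not increased. By Lemma~\ref{lem:clean}, the round then ends within $O(1)$ iterations at a stable tree with at least as many literals as before, again with probability as close to $1$ as we wish.

At most $k-1$ improving rounds are needed. Choose a constant number of rounds that contains them with probability close to $1$, and then make the failure probabilities in Lemma~\ref{lem:clean} correspondingly small. A union bound and Markov's inequality for the waiting times complete the proof.
\end{proof}

\section{Conclusion}

Subtree deletion does more than remove the local optima created by a size limit. Before any useful fitness signal has been found, it keeps the tree small, and RLS-GP discovers $r$ jointly informative variables in $\Theta(n^r)$ iterations. With leaf-only deletion, the tree grows by diffusion and almost all mutations fall where they have no effect. Without a size limit this doubles the exponent, for every non-constant target on a constant number of variables. Even a limit of $\ell=n$ leaves a slowdown of almost a factor of $n$.

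Some questions remain open. Our upper bound for leaf-only deletion holds only with inverse polylogarithmic probability. Raising this to $1-o(1)$ would require an analysis of how selection amplifies a weak correlation deep inside a large tree. For unbalanced targets we relied on class-balanced sampling, because under uniform sampling the output bias of a program already affects its fitness and the acceptance rule is no longer symmetric. Finally, a general target may present further plateaus after the first, and the time to evolve it exactly is unknown for both operators.

\end{document}
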